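\documentclass[12pt]{article}

\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\ha}{\widehat{a}}

\begin{document}

\title{Robust substructuring for boundary value tracking and related
elliptic problems on matching tensor product patches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study boundary value tracking with energy regularization in two and three
dimensions, discretized by matching tensor product spaces on a conforming
partition into patches. For arbitrary univariate spaces that contain the
constants, the discrete problem and its Schur complements are spectrally
equivalent to direct sums of small blocks. The size of a block per patch is
polylogarithmic in the constant of the inverse inequality. On boxes with
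patchwise constant orthotropic coefficients, any equivalence constant larger
than one can be prescribed. On shape regular patches with patchwise nearly
constant scalar coefficients, we derive a local substructuring preconditioner
for splines. Its condition number is bounded independently of the degree, the
smoothness, the knots, the coefficient jumps and the regularization parameter,
without logarithmic factors. Its coarse space has at most eight unknowns per
patch. A lower bound shows that the interface size of its vertex problems is of
optimal order in two dimensions. With a polylogarithmic coarse space, the
condition number bound extends to $H(\mathrm{curl})$ and $H(\mathrm{div})$.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
We are concerned with the following optimal control problem with boundary
observation: Minimize
\begin{equation}\label{Eqn:Cost}
  J(y_\varrho,u_\varrho) = \frac12 \int_\Gamma \omega \,
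  (y_\varrho-\overline{y})^2 \, ds + \frac{\varrho}{2} \, \| u_\varrho \|_U^2
\end{equation}
over all states $y_\varrho \in H^1(\Omega)$ and controls
$u_\varrho \in U = [H^1(\Omega)]^*$ that are related by
\begin{equation}\label{Eqn:BVP}
  - \mathrm{div} (A \nabla y_\varrho) + b \, y_\varrho = u_\varrho
  \quad \mbox{in } \Omega, \qquad
  n \cdot A \nabla y_\varrho = 0 \quad \mbox{on } \Gamma = \partial\Omega
\end{equation}
in the weak sense. Here $\Omega \subset \mathbb{R}^d$, $d=2,3$, is bounded and
Lipschitz, $\overline{y} \in L^2(\Gamma)$, and $\varrho>0$. The coefficients
$A=A^\top$ and $b$ are bounded and uniformly positive, and the weight
$\omega \geq 0$ is bounded.

Langer, L\"oscher, Steinbach and Yang \cite{LLSY}, motivated by \cite{MNN},
treated the case $A=I$, $b=\omega=1$ on the unit cube with modified multilinear
elements. They showed that the boundary Schur complement is spectrally
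equivalent to a mass matrix if $\varrho \leq h$. This rests on inverse
inequalities for a quasi-uniform mesh, and each iteration still requires an
interior solve. We ask what the Schur complement of a \emph{general} tensor
product space looks like, and whether the answer gives fast solvers when several
patches are glued together. Separation of variables \cite{LRT,SangalliTani} is
then no longer available.

The classical bounds for iterative substructuring are independent of coefficient
jumps, but contain powers of $\log (H/h)$ for quasi-uniform meshes
\cite{BPS,DSW}, and of $\log p$ for spectral elements \cite{PavarinoWidlund}.
There are extensions to particular graded $hp$ meshes \cite{ToselliVasseur},
to orthotropic problems in two dimensions \cite{KhoromskijWittum,KorneevLanger},
and to lowest order edge elements \cite{DohrmannWidlund}. For splines, the bound
of \cite{SchneckenleitnerTakacs} is $p\,(1+\log p+\log (H/h))^2$, in two
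dimensions and for quasi-uniform knots. Overlap removes the logarithms
\cite{Pavarino,Smith}, and spectral coarse spaces make overlapping methods
robust in the coefficients \cite{GalvisEfendiev,Spillane}. The local problems
are then large and in general not separable; see \cite{BrubeckFarrell} for a
sparse direct approach. Degree-uniform liftings and decompositions for
polynomial tensor product elements are given in \cite{LiZheng1,LiZheng2}. We are
not aware of a substructuring bound that is uniform in the degree, the
smoothness, the knots and the coefficient jumps at the same time.

Our results concern conforming patches with matching univariate spaces, and
coefficients that are comparable to constant diagonal ones on each reference
patch. They involve a number $\ell$ that is logarithmic in the constant of the
univariate inverse inequality. For splines, $\ell = O(1+\log (p/h_{\min}))$.
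\begin{enumerate}
\item For all univariate spaces containing the constants, the problem and its
  Schur complements split into blocks with $O(\ell^d)$ or fewer unknowns per
  patch (Theorem~\ref{Thm:Splitting}). The equivalence constant is explicit and
  does not depend on aspect ratios, orthotropy, jumps or $\varrho$. The blocks
  extend over chains and layers of patches.
\item For arbitrary splines and isotropic patches, there is a local method with
  bounded condition number and at most $2^d$ coarse unknowns per patch
  (Theorem~\ref{Thm:Local}). After the setup, and apart from the coarse solve,
  it costs $O((p+\ell)\ell)$ operations per unknown and $O(\ell^{2d})$ per patch
  (Theorem~\ref{Thm:Cost}).
\item For bilinear elements in two dimensions, no additive method built on the
  edges of the patches has a bounded condition number with $o(\ell)$ further
  interface unknowns (Theorem~\ref{Thm:Lower}).
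\item The condition number bounds carry over to $H(\mathrm{curl})$ and
  $H(\mathrm{div})$ with independent jumps in both coefficients, with
  $O(\ell^d)$ coarse unknowns per patch (Theorem~\ref{Thm:Forms}).
\end{enumerate}

The proofs rest on two univariate facts. The first is that the end point values
can be confined to a subspace of dimension at most $\ell$ which splits off
stably in $L^2$ and in $H^1$. Its proof is von Neumann's argument for the
Weyl--von Neumann theorem \cite[Ch.~X, \S2]{Kato}, used on a logarithmic scale.
The second is a cut-off operator that preserves every spline space and is
bounded by an absolute constant. The idea of tensorizing a univariate splitting
that is $L^2$-orthogonal and $H^1$-stable is taken from Hofreither and Takacs
\cite{HofreitherTakacs}, who used a different splitting to build multigrid
smoothers. Tensor products of three univariate operators, one for each end point
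and one for the interior, also appear in \cite{LiZheng2}. Our small coarse space
follows the pattern of \cite{GalvisEfendiev,Spillane}. Throughout, $c$ stands
for a positive absolute constant.

\section{State-based variational formulation}
\label{Sec:VF}
The weak form of \eqref{Eqn:BVP} is
\[
  \langle y_\varrho , v \rangle_A := \int_\Omega
  ( A \nabla y_\varrho \cdot \nabla v + b \, y_\varrho v ) \, dx
  = \langle u_\varrho , v \rangle \quad \mbox{for all } v \in H^1(\Omega).
\]
We give $U$ the norm that is dual to $\|\cdot\|_A$. Then
$y_\varrho \mapsto u_\varrho$ is an isometry of $H^1(\Omega)$ onto $U$, and the
optimal state for \eqref{Eqn:Cost} is the solution $y_\varrho \in H^1(\Omega)$ of
\begin{equation}\label{Eqn:Gradient}
  a(y_\varrho,v) := \int_\Gamma \omega \, y_\varrho v \, ds
  + \varrho \, \langle y_\varrho , v \rangle_A
  = \int_\Gamma \omega \, \overline{y} \, v \, ds
  \quad \mbox{for all } v \in H^1(\Omega).
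\end{equation}
We therefore need not impose a vanishing normal derivative on the discrete
states. The spaces of \cite{LLSY}, which have this property, are nevertheless
covered below. For $\omega=0$, the form $a$ is that of a standard
diffusion--reaction problem.

\section{Conforming FE discretization on tensor product patches}
\label{Sec:FEM}
Let $\overline{\Omega}$ be the union of a finite set $\mathcal{P}$ of patches
$K = F_K([0,1]^d)$ with bi-Lipschitz maps $F_K$. The images of the closed faces
of the cube of dimension $0,\ldots,d$ are called \emph{entities}. We assume that
two different patches are disjoint or intersect in a common entity of dimension
less than $d$, on which $F_{K'}^{-1} \circ F_K$ is the restriction of a symmetry
of the cube.

For each $K$ and $i=1,\ldots,d$, let $V_{K,i} \subset H^1(0,1)$ be a
finite-dimensional space that contains the constants. We assume that these
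spaces \emph{match}: all patches that share an edge induce the same space of
functions on it. With $y_K := y \circ F_K$ we set
\[
  V_K := \bigotimes_{i=1}^d V_{K,i}, \qquad
  Y_h := \{ y \in C(\overline{\Omega}) : y_K \in V_K
  \mbox{ for all } K \in \mathcal{P} \} \subset H^1(\Omega),
\]
and we consider the Galerkin discretization of \eqref{Eqn:Gradient} in $Y_h$.
The symbol $\|\cdot\|$ denotes the $L^2$ norm on the reference interval or cube,
and we abbreviate $a(y,y)$ by $a(y)$, and likewise for other forms.

We compare $a$ with a model form $\ta = \sum_K \ta_K$, where
\begin{equation}\label{Eqn:Model}
  \ta_K(y) := \sum_{i=1}^d \alpha_{K,i} \, \| \partial_i y_K \|^2
  + \beta_K \, \| y_K \|^2 + \sum_G \sigma_{K,G} \, \| y_K \|^2_{L^2(G)} .
\end{equation}
Here $G$ runs through the $2d$ sides of the cube, and the constants
$\alpha_{K,i},\beta_K>0$ and $\sigma_{K,G} \geq 0$ are arbitrary. We assume that
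\begin{equation}\label{Eqn:Distortion}
  \ta(y) \leq a(y) \leq \kappa_0 \, \ta(y) \quad \mbox{for all } y \in Y_h .
\end{equation}
This holds if, on each reference cube or side, each pulled back coefficient lies
between a constant, or a constant diagonal matrix, and its $\kappa_0$-fold. Thus
$\kappa_0$ does not depend on $\varrho$, on the spaces, or on jumps between
patches. We have $\kappa_0=1$ for affinely parametrized axis-parallel boxes of
any aspect ratio, if $A$ is diagonal, $A$ and $b$ are constant on each patch,
and $\omega$ is constant on each side.

Let $\Lambda \geq \pi^2$ be such that $\|v'\|^2 \leq \Lambda \, \|v\|^2$ in all
spaces $V_{K,i}$. For piecewise polynomials of degree at most $p$ on intervals
of length at least $h_{\min}$, one can take $\Lambda = 12 \, p^4 h_{\min}^{-2}$;
see \cite{Schwab}. For a parameter $q>1$ we put
\[
  \gamma := \frac{q-1}{q+1}, \qquad
  \ell := 3 + 2 \, \lfloor \log_q (\Lambda/\pi^2) \rfloor .
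\]

\begin{lemma}\label{Lemma:Splitting}
  Each space $V=V_{K,i}$ has an $L^2$-orthogonal splitting $V = W \oplus Z$ with
  $1 \in W$, $\dim W \leq \ell$ and $Z \subset H^1_0(0,1)$ such that, for all
  $w \in W$ and $z \in Z$,
  \[
    (1-\gamma) \, ( \|w'\|^2 + \|z'\|^2 ) \leq \| w'+z' \|^2
    \leq (1+\gamma) \, ( \|w'\|^2 + \|z'\|^2 ) .
  \]
\end{lemma}

\begin{proof}
  Consider the eigenvalue problem
  $\langle \phi',v' \rangle = \lambda \langle \phi,v \rangle$ in $V$. The
  eigenvalue zero belongs to the constants. By Poincar\'e's inequality, all
  other eigenvalues lie in $[\pi^2,\Lambda]$. For
  $0 \leq j \leq \lfloor \log_q(\Lambda/\pi^2) \rfloor$, let $V_j$ be spanned by
  the eigenfunctions with $\pi^2 q^j \leq \lambda < \pi^2 q^{j+1}$. Let
  $Z_j := V_j \cap H^1_0(0,1)$, and let $W_j$ be its $L^2$-orthogonal complement
  in $V_j$, so that $\dim W_j \leq 2$. We define
  \[
    W := \mathrm{span}\{1\} \oplus \bigoplus_j W_j, \qquad
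    Z := \bigoplus_j Z_j .
  \]
  If $v_j$ is the component of $v$ in $V_j$, then
  $|v|_*^2 := \sum_j \pi^2 q^j \|v_j\|^2$ satisfies
  $|v|_*^2 \leq \|v'\|^2 \leq q \, |v|_*^2$. Since $|w+z|_* = |w-z|_*$, the
  numbers $\|w'+z'\|^2$ and $\|w'-z'\|^2$ differ at most by the factor $q$.
  Their sum is $2(\|w'\|^2+\|z'\|^2)$. The assertion follows because
  $1-\gamma = 2/(q+1)$ and $1+\gamma = 2q/(q+1)$.
\end{proof}

\noindent
We choose an $L^2$-orthonormal basis $z_1,z_2,\ldots$ of $Z$ whose derivatives
are orthogonal as well. Let $Q_0$ be the $L^2$ projection of $V$ onto $W$, let
$Q_l$ be that onto $\mathrm{span}\{z_l\}$, and let $Q_l=0$ for $l>\dim Z$. Then
$\sum_l Q_l = I$, and, for $v \in V$ and $t \in \{0,1\}$,
\begin{gather}
  \sum_{l \geq 0} \| Q_l v \|^2 = \|v\|^2, \qquad
  (Q_l v)(t) = \delta_{l0} \, v(t), \label{Eqn:Q1} \\
  (1-\gamma) \sum_{l \geq 0} \| (Q_l v)' \|^2 \leq \|v'\|^2
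  \leq (1+\gamma) \sum_{l \geq 0} \| (Q_l v)' \|^2 . \label{Eqn:Q2}
\end{gather}
Neighboring patches may traverse an edge in opposite directions. Let
$(Rv)(x) := v(1-x)$. The splitting of $RV$ is $RW \oplus RZ$. If $RV \neq V$, we
use the basis $Rz_l$ in $RZ$. If $RV=V$, we choose each $z_l$ even or odd. In
both cases the operators $Q_l$ commute with $R$.

For the local method we need more structure. A \emph{spline space} is obtained
by dividing $(0,1)$ into subintervals and gluing continuously, on each of them,
the space of all splines of some degree with arbitrary knots and arbitrary
smoothness, at least $C^0$, at each knot. The degree may differ between the
subintervals. It may be zero on subintervals of total length at most $1/2$. This
covers the usual spline spaces, $hp$ spaces of variable degree, and the spaces
of \cite{LLSY} if their two end elements have total length at most $1/2$. The
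next lemma is proved in the Appendix.

\begin{lemma}\label{Lemma:Cutoff}
  On every spline space $V$ there are linear operators $T^0,T^1 : V \to V$ with
  $T^0+T^1=I$ such that, for $v \in V$ and $s,t \in \{0,1\}$,
  \[
    (T^s v)(t) = \delta_{st} \, v(t), \qquad
    \| T^s v \| \leq c \, \|v\|, \qquad
    \| (T^s v)' \| \leq c \, \|v\|_{H^1(0,1)} .
  \]
  The operators of $V$ and $RV$ are related by $R \, T^s_V = T^{1-s}_{RV} R$.
\end{lemma}

\section{Fast solvers}
\label{Sec:Solvers}
For $\bl \in \mathbb{N}_0^d$, let
$Q_\bl := Q_{l_1} \otimes \cdots \otimes Q_{l_d}$ act on $V_K$. For a multiset
$\mm$ of $|\mm| \leq d$ positive integers, let $\Pi_\mm$ be the sum of all
$Q_\bl$ for which the nonzero entries of $\bl$ form $\mm$. We apply $\Pi_\mm$
patch by patch, and define
\begin{equation}\label{Eqn:Hat}
  Y_\mm := \Pi_\mm Y_h, \qquad
  \ha(y) := \sum_{K \in \mathcal{P}} \sum_\bl \ta_K(Q_\bl \, y_K) .
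\end{equation}
In particular, $\Pi_\emptyset = Q_0 \otimes \cdots \otimes Q_0$.

\begin{theorem}\label{Thm:Splitting}
  Let the assumptions of Section~\ref{Sec:FEM} on the patches and the matching
  spaces hold, together with \eqref{Eqn:Distortion}, and let $q>1$. Then
  $Y_h = \bigoplus_\mm Y_\mm$ is an $\ha$-orthogonal sum, the restriction of
  $Y_\mm$ to a patch has dimension at most $d! \, \ell^{d-|\mm|}$, and
  \begin{equation}\label{Eqn:Equivalence}
    (1-\gamma) \, \ha(y) \leq a(y) \leq \kappa_0 \, (1+\gamma) \, \ha(y)
    \quad \mbox{for all } y \in Y_h .
  \end{equation}
  Hence the block diagonal preconditioner $\ha$ yields a condition number of at
  most $q \, \kappa_0$.

  Further, let $\Sigma$ be a union of entities, e.g., $\Sigma=\Gamma$, and let
  $g=y|_\Sigma$ with $y \in Y_h$. Then $g_\mm := (\Pi_\mm y)|_\Sigma$ depends
  only on $g$, and the Schur complements
  \[
    s(g) := \min_{v \in Y_h, \; v|_\Sigma = g} a(v), \qquad
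    s_\mm(g_\mm) := \min_{v \in Y_\mm, \; v|_\Sigma = g_\mm} \ha(v)
  \]
  satisfy
  \begin{equation}\label{Eqn:Schur}
    (1-\gamma) \sum_\mm s_\mm(g_\mm) \leq s(g)
    \leq \kappa_0 \, (1+\gamma) \sum_\mm s_\mm(g_\mm) .
  \end{equation}
\end{theorem}

\begin{proof}
  An entity $G$ of $K$ is described by fixing some variables $x_i$ at $0$ or
  $1$. By \eqref{Eqn:Q1}, $Q_\bl \, y_K$ vanishes on $G$ unless $l_i=0$ for all
  these $i$. In that case its trace is obtained by applying the remaining
  factors to the trace of $y_K$. Hence the trace of $\Pi_\mm y_K$ is given by
  the formula that defines $\Pi_\mm$, written in the variables of $G$ and
  applied to $y|_G$. This formula is invariant under permutations and
  reflections of the variables. As the spaces match, the trace is the same for
  all patches containing $G$. Therefore $\Pi_\mm Y_h \subset Y_h$, and $g_\mm$
  depends only on $g$.

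  The $Q_\bl$ are complementary projections on $V_K$, and each belongs to
  exactly one $\mm$. Thus the sum is direct and $\ha$-orthogonal. At most $d!$
  indices $\bl$ belong to $\mm$, and each such $Q_\bl$ has rank at most
  $\ell^{d-|\mm|}$.

  We now apply \eqref{Eqn:Q1} and \eqref{Eqn:Q2} in one variable after the
  other. The terms $\|y_K\|^2$ and $\|y_K\|^2_{L^2(G)}$ split exactly into the
  contributions of the $Q_\bl \, y_K$. For $\|\partial_i y_K\|^2$, the
  inequality \eqref{Eqn:Q2} is needed only in the variable $x_i$. Multiplying by
  the nonnegative coefficients in \eqref{Eqn:Model}, we get
  \begin{equation}\label{Eqn:Patchwise}
    (1-\gamma) \sum_\bl \ta_K(Q_\bl \, y_K) \leq \ta_K(y)
    \leq (1+\gamma) \sum_\bl \ta_K(Q_\bl \, y_K) .
  \end{equation}
  Summation and \eqref{Eqn:Distortion} give \eqref{Eqn:Equivalence}. Finally,
  $v|_\Sigma=g$ holds if and only if $(\Pi_\mm v)|_\Sigma = g_\mm$ for all
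  $\mm$. Minimizing in \eqref{Eqn:Equivalence} thus gives \eqref{Eqn:Schur}.
\end{proof}

\noindent
In the setting of \cite{LLSY} we have $\kappa_0=1$, so that $q=2$ gives the
condition number bound $2$ for all $\varrho$ and all tensor product meshes. If
$\dim V_{K,i} \leq n$, there are at most $n^r$ nontrivial blocks with $|\mm|=r$.
The change of basis costs $O(n^{d+1})$ operations per patch, as in the fast
diagonalization method. For $d=3$, the blocks with $r=3,2,1,0$ live on single
patches, chains of patches, layers of patches, and all of $\Omega$,
respectively.

Next we localize these blocks. From now on in this section, let $q=2$, let all
$V_{K,i}$ be spline spaces, and let the model form be \emph{isotropic}, i.e.,
$\alpha_{K,i}=\alpha_K$. This is appropriate for shape regular patches with
scalar coefficients. The meshes inside the patches may still be arbitrarily
graded and anisotropic.

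We label the entities of $K$ by $e \in \{0,1,*\}^d$, where $e_i=*$ means that
$x_i$ is free, and otherwise $x_i=e_i$. In each univariate space we set, for
$s \in \{0,1\}$,
\[
  V^* := Z, \quad P^* := I-Q_0, \qquad
  V^s := \{ w \in W : w(1-s)=0 \}, \quad P^s := Q_0 T^s Q_0 .
\]
For an entity $E$, let $Y_E$ consist of all $y \in Y_h$ that vanish on the
patches not containing $E$ and satisfy $y_K \in \bigotimes_i V_{K,i}^{e_i}$ if
$E$ has the label $e$ in $K$. Correspondingly, let $P_E y$ be zero on the former
patches, and $(P^{e_1} \otimes \cdots \otimes P^{e_d}) \, y_K$ on the latter.

\begin{lemma}\label{Lemma:Local}
  The operator $P_E$ maps $Y_h$ into $Y_E$. We have $\sum_E P_E = I$, and the
  sum over the vertices alone is $\Pi_\emptyset$. If $\dim E \geq 1$, or if
  $y_K$ has mean value zero, then
  \begin{equation}\label{Eqn:LocalStability}
    \ta_K(P_E y) \leq c \, \ta_K(y) .
  \end{equation}
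\end{lemma}

\begin{proof}
  For $s,t \in \{0,1\}$ we have $(P^s v)(t)=\delta_{st}v(t)$ and $(P^*v)(t)=0$.
  Let $G$ be an entity of $K$. If $E \not\subset G$, the trace of $(P_E y)_K$ on
  $G$ therefore vanishes. If $E \subset G$, it is obtained by applying to $y|_G$
  the factors that belong to the variables of $G$. By the last statement of
  Lemma~\ref{Lemma:Cutoff}, the result does not depend on $K$. Thus $P_E y$ is
  continuous and lies in $Y_E$. The two sums follow from $P^0+P^1=Q_0$.

  By Lemmas~\ref{Lemma:Splitting} and \ref{Lemma:Cutoff}, the operators
  $P^0,P^1,P^*$ are bounded by $c$ in $L^2(0,1)$ and in $H^1(0,1)$. Their tensor
  products are hence bounded in $L^2$ and in $H^1$ on the cube. By the trace
  formula above, they are also bounded in $L^2$ on each side. It remains to
  replace $\|y_K\|_{H^1}$ by $\|\nabla y_K\|$ in the bound for the gradient. If
  $y_K$ has mean value zero, this is Poincar\'e's inequality. If
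  $\dim E \geq 1$, we may subtract the mean value first, because $P^*1=0$.
\end{proof}

\noindent
For a vertex $x$, let $S_x$ be the space of continuous functions on the union of
the patches $K \ni x$ with $y_K \in \bigotimes_i W_{K,i}$. We equip it with the
inner product $\ta_x := \sum_{K \ni x} \ta_K$. Let $\mathring{S}_x$ be the
subspace on which all $y_K$ have mean value zero, and let $\Psi_x$ be its
orthogonal complement. Lemma~\ref{Lemma:Local} applies without change to
$P_x : S_x \to Y_x$. We define the coarse space
\[
  Y_{\mathrm c} := \sum_x P_x \Psi_x \subset Y_\emptyset .
\]
Since $\dim \Psi_x$ is at most the number of patches at $x$, we have
$\dim Y_{\mathrm c} \leq 2^d \, |\mathcal{P}|$.

We recall \cite[Ch.~2]{ToselliWidlund} that the additive Schwarz operator
$\mathcal{T}$ for the form $a$, subspaces $Y_i$ with $\sum_i Y_i = Y_h$, and
inner products $b_i$ on $Y_i$ satisfies
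\begin{equation}\label{Eqn:AS}
  a(\mathcal{T}^{-1}y,y) = \min \Big\{ \sum_i b_i(y_i) :
  y = \sum_i y_i, \; y_i \in Y_i \Big\} .
\end{equation}

\begin{theorem}\label{Thm:Local}
  Let the $V_{K,i}$ be matching spline spaces, let $q=2$, and let
  \eqref{Eqn:Distortion} hold with an isotropic model form. Then the additive
  Schwarz operator for the subspaces $Y_{\mathrm c}$ and $Y_E$, where $E$ runs
  through all entities, with the inner product $\ta$ on each of them, satisfies
  \[
    \kappa(\mathcal{T}) \leq c \, \kappa_0 .
  \]
\end{theorem}

\begin{proof}
  At most $3^d+1$ subspaces are nonzero on a given patch. Hence
  $\ta(y) \leq (3^d+1) \sum_i \ta(y_i)$ for every decomposition. By
  \eqref{Eqn:AS} and \eqref{Eqn:Distortion}, it remains to find one with
  $\sum_i \ta(y_i) \leq c \, \ta(y)$.

  For $\dim E \geq 1$ we take $y_E := P_E y$. By \eqref{Eqn:LocalStability}, the
  energies of these functions add up to at most $c \, \ta(y)$. The remainder is
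  $w := \Pi_\emptyset y$, and $\ta(w) \leq \frac32 \, \ta(y)$ by
  \eqref{Eqn:Patchwise}. Around each vertex $x$ we write $w = \psi_x + w_x$ with
  $\psi_x \in \Psi_x$ and $w_x \in \mathring{S}_x$, and we take
  $y_x := P_x w_x$. Then \eqref{Eqn:LocalStability} and the orthogonality give
  \[
    \sum_x \ta(y_x) \leq c \sum_x \ta_x(w_x) \leq c \sum_x \ta_x(w)
    = c \, 2^d \, \ta(w) .
  \]
  Finally, $y_{\mathrm c} := w - \sum_x y_x = \sum_x P_x \psi_x$ lies in
  $Y_{\mathrm c}$, and
  $\ta(y_{\mathrm c}) \leq 2 \, \ta(w) + 2^{d+1} \sum_x \ta(y_x)$.
\end{proof}

\noindent
Each local problem is separable in the directions along $E$, and has at most
$\ell$ unknowns per patch in each direction across $E$. This makes it cheap to
solve, however the patches are arranged around $E$. Let
$N := \sum_K \dim V_K$, let $p$ be the largest degree, and let $\nu$ be the
largest number of patches at a vertex.

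\begin{theorem}\label{Thm:Cost}
  In Theorem~\ref{Thm:Local}, the local inner products can be modified so that
  still $\kappa(\mathcal{T}) \leq c \, \kappa_0$, and one application of the
  preconditioner in the B-spline basis requires one solve in $Y_{\mathrm c}$ and
  \[
    O \big( N \, (p+\ell) \, \ell + |\mathcal{P}| \, \ell^{2d} \big)
  \]
  operations, with a constant that depends only on $\nu$. This count excludes
  the setup of the coarse problem, of univariate eigenvalue problems and
  factorizations, and of dense problems of order at most $\nu \ell^d$.
\end{theorem}

\begin{proof}
  For a vertex we have $\dim Y_x \leq \nu \ell^d$, and we use a Cholesky
  factorization. Let $\dim E = r \geq 1$. After composition with symmetries of
  the cube, all $F_K$ with $K \supset E$ parametrize $E$ in the same way over
  $[0,1]^r \times \{0\}$. The continuity conditions in $Y_E$ then concern only
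  the last $d-r$ variables. Thus
  \[
    Y_E = Z_1 \otimes \cdots \otimes Z_r \otimes X_E, \qquad
    \dim X_E \leq \nu \, \ell^{d-r},
  \]
  where $Z_i \subset V_i$ now denote the spaces along $E$. Define $L_i$ on $Z_i$
  by $\langle L_i z,v \rangle = \langle z',v' \rangle$. Its spectrum lies in
  $[\pi^2,\Lambda]$. The form $\ta$ on $Y_E$ is represented by
  \[
    (L_1+\cdots+L_r) \otimes \mathbf{M}_E + I \otimes \mathbf{C}_E,
  \]
  where $\mathbf{M}_E>0$ is the mass matrix of $X_E$ with the weights
  $\alpha_K$, and $\mathbf{C}_E \geq 0$. Diagonalizing this pair leaves
  $\dim X_E$ operators $\tau + L_1+\cdots+L_r$ with $\tau \geq 0$. As is
  customary for Kronecker sums \cite{Grasedyck}, we replace their inverses by
  sums of products, namely by
  \[
    \sum_{j=0}^{j_*} t_j \prod_{i=1}^r (I+t_jL_i)^{-2}, \qquad
    t_j := \frac{2^{-j}}{1+\tau}, \quad
    j_* := \lceil \log_2 (d\Lambda) \rceil = O(\ell) .
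  \]
  For eigenvalues $\lambda_i$ of $L_i$ with sum $\lambda$, we have
  \[
    \frac{e^{-2}}{2(\tau+\lambda)}
    \leq \sum_{j=0}^{j_*} t_j \prod_{i=1}^r (1+t_j\lambda_i)^{-2}
    \leq 2 \int_0^{t_0} \frac{dt}{(1+t\lambda)^2}
    \leq \frac{2}{\tau+\lambda} .
  \]
  For the lower bound we kept only the largest $t_j \leq 1/\lambda$. By
  \eqref{Eqn:AS}, the replacement changes $\kappa(\mathcal{T})$ at most by an
  absolute factor.

  Applying $(I+tL_i)^{-1}$ means solving a Galerkin problem in $Z_i$. In the
  B-spline basis of $V_i$, this is a system of bandwidth $O(p)$ with at most
  $\ell$ constraints, which express the orthogonality to $W$. With the band
  factors and the correction of rank at most $\ell$ stored, it costs
  $O((p+\ell) \dim V_i)$ operations. Put
  \[
    N_E := \dim X_E \prod_{i \leq r} \dim V_i \leq \sum_{K \supset E} \dim V_K .
  \]
  All univariate solves for $E$ then cost $O(N_E (p+\ell)\ell)$ operations. The
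  change of basis in $X_E$ costs $O(N_E \, \ell^2)$, since $d-r \leq 2$.
  Restriction and prolongation between $V_{K,i}$ and $W_{K,i}$ are carried out
  one direction at a time, with $O(\ell \dim V_K)$ operations per patch and
  entity. The further transfer to and from $Y_{\mathrm c}$ costs $O(\ell^d)$ per
  vertex. Summation over the entities completes the proof.
\end{proof}

\noindent
For $d=2$, the vertex spaces and the coarse space lie in $Y_\emptyset$, whose
trace on an edge has dimension at most $\ell$. The next theorem shows that this
order cannot be reduced. For the standard coarse spaces, lower bounds of order
$|\log h|^2$ are due to Brenner and Sung \cite{BrennerSung}.

\begin{theorem}\label{Thm:Lower}
  Let $\Omega=(-1,1)^2$ consist of four unit squares, let $Y_h$ be the bilinear
  elements on the uniform mesh with $h=2^{-n}$, and let $A=I$, $b=\omega=1$,
  $\varrho>0$. Let $\Sigma$ be the union of the twelve edges. Consider an
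  additive Schwarz method with arbitrary local inner products. Suppose that it
  has one subspace for each edge, consisting of functions that vanish on all
  other edges, and any further subspaces whose traces on $\Sigma$ together span
  a space of dimension $m$. Then
  \[
    \kappa(\mathcal{T}) \geq c \, \Big( \frac{n}{m+1} \Big)^2 .
  \]
\end{theorem}

\begin{proof}
  We may assume that $\mu := \lfloor n/(2m+2) \rfloor \geq 2$. Let $s$ be the
  Schur complement of $a$ on $\Sigma$. Let $\mathcal{G}_E$ be the space of
  traces that vanish on all edges except $E$, and let
  $\mathcal{G} := \bigoplus_E \mathcal{G}_E$. For $\xi \in \mathbb{R}^{m+1}$ put
  \[
    f(t) := \sum_{i=0}^m \xi_i \max \{ 0, \, 1 - |t/\mu - (2i+1)| \} ,
  \]
  and let $v$ be the nodal interpolant of $f(-\log_2 |x|_\infty)$. It vanishes
  on $\Gamma$ and for $|x|_\infty \leq h$, so that
  $g := v|_\Sigma = \sum_E g_E \in \mathcal{G}$. On the ring
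  $2^{-j-1} \leq |x|_\infty \leq 2^{-j}$, $0 \leq j<n$, we have
  $|\nabla v| \leq c \, 2^j |f(j+1)-f(j)|$. With Friedrichs' inequality, this
  gives $s(g) \leq a(v) \leq c \, \varrho \, |\xi|^2/\mu$. For
  $E=[0,1] \times \{0\}$, every extension of $g_E$ vanishes on
  $\{0\} \times [0,1]$. Integration along quarter circles therefore gives
  \[
    s(g_E) \geq \frac{2\varrho}{\pi} \int_0^1 g(r,0)^2 \, \frac{dr}{r}
    \geq c \, \varrho \, \mu \, |\xi|^2 ,
  \]
  because $|g(r,0)| \geq |\xi_i|/2$ whenever
  $|\log_2 r + (2i+1)\mu| \leq \lfloor \mu/2 \rfloor$.

  Let $\mathcal{S}$ be the sum of the $s$-orthogonal projections of
  $\mathcal{G}$ onto the $\mathcal{G}_E$. By \eqref{Eqn:AS}, we have shown that
  $s(\mathcal{S}^{-1}g,g) = \sum_E s(g_E) \geq c \, \mu^2 s(g)$ on a space of
  dimension $m+1$. Hence $\mathcal{S}$ has $m+1$ eigenvalues below
  $c \, \mu^{-2}$. In the span of their eigenvectors we choose $g \neq 0$ that
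  is $s$-orthogonal to the traces of the further subspaces. Let $y$ be its
  extension of minimal energy, so that $a(y,w)=s(g,w|_\Sigma)$ for all
  $w \in Y_h$.

  Let $\mathcal{T}_i$ be the summands of $\mathcal{T}$, and let $y_i$ be the
  $a$-orthogonal projection of $y$ onto the $i$th subspace. Then
  $a(\mathcal{T}_i y,y) = a(\mathcal{T}_i y_i,y_i)
  \leq \lambda_{\max}(\mathcal{T}) \, a(y_i)$. For the further subspaces,
  $y_i=0$. For the subspace of an edge $E$, $a(y_i)$ is at most the squared
  $s$-norm of the projection of $g$ onto $\mathcal{G}_E$. Consequently,
  \[
    \lambda_{\min}(\mathcal{T}) \, s(g) \leq a(\mathcal{T}y,y)
    \leq \lambda_{\max}(\mathcal{T}) \, s(\mathcal{S}g,g)
    \leq c \, \mu^{-2} \lambda_{\max}(\mathcal{T}) \, s(g) . \qedhere
  \]
\end{proof}

\section{Edge and face elements}
\label{Sec:Forms}
Since the univariate splitting commutes with differentiation, it splits the
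whole discrete de Rham complex. Let $D$ denote the exterior derivative, and let
$V' := \{ v' : v \in V \}$. On a patch we consider the $k$-forms
$y_K = \sum_{|J|=k} y_{K,J} \, dx_J$, where $y_{K,J}$ lies in the tensor product
of the spaces $V_{K,i}'$ for $i \in J$ and $V_{K,i}$ for $i \notin J$. The trace
on a side $x_i=t$ drops the terms containing $dx_i$ and evaluates the others.
Let $Y_h^k$ consist of all families $(y_K)$ whose traces on common entities
agree under the transition maps. For $d=3$ and $k=1,2$, these are the
$H(\mathrm{curl})$ and $H(\mathrm{div})$ conforming spaces of N\'ed\'elec and
Raviart--Thomas type, including the spline spaces of \cite{Buffa}. We consider
the model form $\ta=\sum_K \ta_K$ with
\[
  \ta_K(y) := \sum_{|J|=k+1} \alpha_{K,J} \, \| (Dy_K)_J \|^2
  + \sum_{|J|=k} \beta_{K,J} \, \| y_{K,J} \|^2
\]
and arbitrary positive constants. As before, a distortion
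\eqref{Eqn:Distortion} multiplies the condition numbers by $\kappa_0$.

We extend $Q_l$ to univariate one-forms by $Q_l(v'dx) := (Q_l v)'dx$. This is
well defined because $Q_l 1$ is constant. Then $Q_\bl$, $\Pi_\mm$ and $\ha$ are
defined as in \eqref{Eqn:Hat}. The spaces $Y_E^k$ are defined like $Y_E$, with
$Z \oplus Z'dx$ in place of $V^*$ and $V^s \oplus W'dx$ in place of $V^s$. They
satisfy $D Y_E^k \subset Y_E^{k+1}$.

\begin{theorem}\label{Thm:Forms}
  Let $1 \leq k<d$, and let the univariate spaces match and contain the
  constants. Then $Y_h^k = \bigoplus_\mm \Pi_\mm Y_h^k$ is an $\ha$-orthogonal
  sum of blocks with at most $3 \, d! \, \ell^{d-|\mm|}$ unknowns per patch, and
  \begin{equation}\label{Eqn:Forms}
    (1-\gamma)^{k+1} \, \ha(y) \leq \ta(y) \leq (1+\gamma)^{k+1} \, \ha(y)
    \quad \mbox{for all } y \in Y_h^k .
  \end{equation}
  Assume in addition that the $V_{K,i}$ are spline spaces, that $q=2$, and that
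  $\alpha_{K,J}=\alpha_K$ and $\beta_{K,J}=\beta_K$. Then the additive Schwarz
  operator for $\ta$ with exact solves in $\Pi_\emptyset Y_h^k$ and in all
  $Y_E^k$ with $\dim E \geq 1$ satisfies $\kappa(\mathcal{T}) \leq c$.
\end{theorem}

\begin{proof}
  The operators $Q_\bl$ commute with $D$, and the trace argument in the proof of
  Theorem~\ref{Thm:Splitting} is unchanged. A form has at most three components.
  Each component of $y_K$ or $Dy_K$ has at most $k+1$ factors $V'$. We use
  \eqref{Eqn:Q2} for these factors and \eqref{Eqn:Q1} for the others, and obtain
  \eqref{Eqn:Forms}.

  For the second part we construct local operators that commute with $D$. Below,
  \emph{bounded} means bounded by $c$ in the $L^2$ norm of each single reference
  patch. With the mean value $\overline{v}$ of $v$, put
  $T^s(v'dx) := (T^s(v-\overline{v}))'dx$. By Lemma~\ref{Lemma:Cutoff}, this
  extension is bounded, satisfies $T^0+T^1=I$, and has the bounded commutator
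  \[
    (D T^s - T^s D) \, v = \overline{v} \, (T^s 1)' \, dx .
  \]
  We define $P_E$ by the same formulas as before. As in
  Lemma~\ref{Lemma:Local}, $P_E$ maps $Y_h^j$ into $Y_E^j$ for each $j$, and
  $\sum_{\dim E \geq 1} P_E = I - \Pi_\emptyset$. The operator $P_E$ is bounded,
  and so is $DP_E-P_ED$ by the product rule.

  Let $P_i^*$ be $I-Q_0$ acting in the variable $x_i$, let $\iota_i$ be the
  contraction with the $i$th unit vector, and set
  \[
    H_i \, y_K := P_i^* \int_0^{x_i} \iota_i \, y_K ,
  \]
  where the coefficients are integrated with respect to $x_i$. This operator is
  bounded. The operator $P_i^*$ commutes with $D$ and annihilates forms that
  involve neither $x_i$ nor $dx_i$. The homotopy formula of the Poincar\'e lemma
  therefore gives $DH_i+H_iD = P_i^*$. For the same reason the lower limit of
  integration is irrelevant, so that $H := \sum_i H_i$ commutes with the
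  symmetries of the cube. The trace of $H_i y_K$ on $x_i \in \{0,1\}$ vanishes,
  and $H_i$ commutes with the traces on the other sides. Hence $H$ maps $Y_h^j$
  into $Y_h^{j-1}$.

  Let $\Pi_r := \sum_{|\mm|=r} \Pi_\mm$. This is a sum of at most three tensor
  products of $Q_0$ and $I-Q_0$, and hence bounded. We have
  $\sum_i P_i^* = \sum_r r \, \Pi_r$. Thus the bounded operator
  $B := \sum_{r \geq 1} r^{-1} \Pi_r H$ satisfies
  $DB+BD = I-\Pi_\emptyset$ and $\Pi_\emptyset B=0$. For $\dim E \geq 1$ we
  define
  \[
    \widetilde{P}_E := D P_E B + P_E B D
    = P_E (I-\Pi_\emptyset) + (DP_E-P_ED) \, B .
  \]
  The first expression shows that $\widetilde{P}_E$ maps $Y_h^k$ into $Y_E^k$,
  that it commutes with $D$, and that
  $\sum_E \widetilde{P}_E = I-\Pi_\emptyset$. The second shows that it is
  bounded. Therefore $\ta_K(\widetilde{P}_E y) \leq c \, \ta_K(y)$ for all
  $\alpha_K$ and $\beta_K$, and the same is true for $\Pi_\emptyset$. So the
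  decomposition $y = \Pi_\emptyset y + \sum_E \widetilde{P}_E y$ is stable.
  Since at most $3^d$ subspaces are nonzero on a patch, \eqref{Eqn:AS} gives the
  assertion.
\end{proof}

\noindent
The complexes $\mathrm{span}\{z_l, z_l'dx\}$ are mutually orthogonal. The
problem in $Y_E^k$ therefore decouples into blocks with
$O(\ell^{d-\dim E})$ unknowns per patch.

\section{Conclusions and Outlook}
\label{Sec:Conclusions}
Up to a factor that can be chosen close to one, matching tensor product patches
interact with each other and with the observed boundary only through
logarithmically many functions in each normal direction. This describes the
Schur complement of the tracking problem for general univariate spaces. For
splines on isotropic patches, it leads to local preconditioners whose condition
numbers depend only on the distortion $\kappa_0$.

Non-matching interfaces are not covered, and anisotropy that is not aligned with
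the patches enters through $\kappa_0$. If $\dim V$ is itself of order $\ell$, as
for linear elements on a geometric mesh, the splitting need not reduce the size
of the problems. We do not know the smallest possible size of the vertex
problems in three dimensions. The absolute constants in
Theorems~\ref{Thm:Local} and \ref{Thm:Cost} have not been optimized, and the
methods remain to be tested numerically.

\section*{Appendix}
It remains to construct the cut-off operators. Multiplication by $1-x$ has the
right end point values but raises the degree. We multiply by a rational function
instead, and cancel its pole by an integral term.

\begin{proof}[Proof of Lemma~\ref{Lemma:Cutoff}]
  It suffices to construct, for each spline space, an operator $T=T_V$ with
  $(Tv)(0)=v(0)$, $(Tv)(1)=0$ and the two bounds. Indeed,
  $T^0 := \frac12 (T_V + I - R \, T_{RV} R)$ and $T^1 := I-T^0$ then have all
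  the stated properties.

  First let $V$ have a single degree $p \geq 1$ on $(0,1)$. We define
  \[
    (Mv)(x) := 2(p+1) \, (1+x)^p \int_x^1 \frac{v(t)}{(1+t)^{p+2}} \, dt
  \]
  and
  \[
    (Sv)(x) := \frac{1-x}{1+x} \, v(x) - (Mv)(x) + (Mv)(0) \, (1-x)^p .
  \]
  Clearly, $(Sv)(0)=v(0)$ and $(Sv)(1)=0$. On a knot interval, write
  $v = \sum_{j=0}^p v_j \, \xi^j$ with $\xi=1+x$. There,
  \[
    Mv = \mathrm{const} \cdot \xi^p
    + \sum_{j=0}^p \frac{2(p+1)}{p+1-j} \, v_j \, \xi^{j-1}, \qquad
    \frac{1-x}{1+x} \, v = \sum_{j=0}^p 2 \, v_j \, \xi^{j-1} - v .
  \]
  The terms $2v_0/\xi$ cancel, so $Sv$ is a piecewise polynomial of degree at
  most $p$. At each knot it is at least as smooth as $v$. Hence $Sv \in V$.

  The kernel of $M$ is nonnegative, and its integrals with respect to $x$ and to
  $t$ are at most $2$. Schur's test gives $\|Mv\| \leq 2 \|v\|$. From
  $(Mv)' = p \, \xi^{-1} Mv - 2(p+1) \, \xi^{-2} v$ we get
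  $\|(Mv)'\| \leq c \, p \, \|v\|$. The Cauchy--Schwarz inequality gives
  $|(Mv)(0)| \leq c \, p^{1/2} \|v\|$. The norms of $(1-x)^p$ and of its
  derivative are at most $p^{-1/2}$ and $p^{1/2}$. Altogether,
  \begin{equation}\label{Eqn:S}
    \| Sv \| \leq c \, \|v\|, \qquad
    \| (Sv)' \| \leq \|v'\| + c \, p \, \|v\| .
  \end{equation}

  To remove the factor $p$, we first subtract a polynomial. Let
  $g(\theta) := v(\frac12+\cos\theta)$ on $[\pi/3,2\pi/3]$, and extend $g$ to
  $[0,\pi]$ by even reflection at both ends. Let $g_p$ be the partial sum of its
  cosine series with the frequencies $0,\ldots,p-1$. In $L^2(0,\pi)$, Parseval's
  identity gives $\|g_p\| \leq \|g\|$, $\|g_p'\| \leq \|g'\|$ and
  $\|g-g_p\| \leq p^{-1}\|g'\|$. We have
  $g_p(\theta) = (Cv)(\frac12+\cos\theta)$ with a polynomial $Cv$ of degree at
  most $p-1$. Since $\sin\theta \geq \sqrt{3}/2$ on $[\pi/3,2\pi/3]$, it follows
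  that
  \begin{equation}\label{Eqn:C}
    \|Cv\| \leq c \, \|v\|, \qquad
    \|(Cv)'\| + p \, \| v-Cv \| \leq c \, \|v'\| .
  \end{equation}
  Now $Tv := (1-x) \, Cv + S(v-Cv)$ lies in $V$ and has the required end point
  values. The bounds follow from \eqref{Eqn:S} and \eqref{Eqn:C}.

  Finally, let $V$ be glued from several subintervals. Let $\chi$ be continuous,
  with $\chi(0)=1$ and $\chi(1)=0$, constant on the subintervals of degree zero,
  and linear with one common slope on the others. Then $|\chi'| \leq 2$. On a
  subinterval of degree zero we set $Tv := \chi v$. On any other subinterval
  $\delta=(x_-,x_+)$ we set
  \[
    Tv := \chi(x_+) \, v + \big( \chi(x_-)-\chi(x_+) \big) \, T_\delta v,
  \]
  where $T_\delta$ is the operator constructed above, transferred to $\delta$.
  Then $Tv=\chi v$ at the end points of all subintervals. Thus $Tv \in V$,
  $(Tv)(0)=v(0)$ and $(Tv)(1)=0$. By scaling, $T_\delta$ is bounded by $c$ in
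  $L^2(\delta)$, and
  \[
    \| (T_\delta v)' \|_{L^2(\delta)} \leq c \, \big( \|v'\|_{L^2(\delta)}
    + |\delta|^{-1} \|v\|_{L^2(\delta)} \big) .
  \]
  Since $|\chi(x_-)-\chi(x_+)| \leq 2 \, |\delta|$, summation over the
  subintervals gives both bounds.
\end{proof}

\end{document}
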